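\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}[2]{\mathrm{D}\left(#1\,\|\,#2\right)}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rR}{\mathsf{R}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\policy}{\texttt{CodedChanID}}

\begin{document}

\title{Best Channel Identification Without Training Sequences:\\
The Exact Cost for Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identification of the highest-capacity channel among several unknown channels is studied when the channels are sensed with data-carrying codewords, unknown to the learner, in place of training sequences. Each probe sends a fresh codeword of an arbitrary, adaptively chosen code over one channel, and is charged for its redundancy and its length. For binary symmetric channels (BSCs) with crossover probabilities in $(0,1/2)$ and a unique best channel, the optimal expected cost is determined to first order as the error probability $\delta$ vanishes. The result holds for every number of channels, every instance and every price of sensing time. For two channels, the least redundancy is asymptotically $\coth^2(\ell/4)\log(1/\delta)$ nats, where $\ell$ is the difference between the log-odds of the crossover probabilities. Training sequences are always suboptimal, by a factor that is unbounded over instances. The converse rests on a sharp inequality: for a given entropy increase across a BSC, Hamming spheres asymptotically maximize the divergence between the outputs at two noise levels. The inequality also yields the Stein exponent of one-way distributed hypothesis testing between two positively correlated doubly symmetric binary sources. For general discrete memoryless channels with positive transition probabilities and small capacity gaps, every code is shown to need a redundancy that grows with the inverse squared gaps.
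\end{abstract}

\begin{IEEEkeywords}
Best-arm identification, Binary symmetric channel, Channel identification, Distributed hypothesis testing, Pure exploration, Redundancy, Training sequences
\end{IEEEkeywords}

\section{Introduction}

A system that can operate over one of $k$ unknown channels must first find out which of them is best. Egger, Bitar, Wachter-Zeh, G\"und\"uz and Weinberger \cite{egger} formulated this task for discrete memoryless channels (DMCs) as a pure-exploration bandit problem. Their learner sends training symbols until it can name the channel of largest capacity with probability at least $1-\delta$. For fixed alphabets and up to logarithmic factors, their algorithm uses $\sum_j\Delta_j^{-2}\log(1/\delta)$ symbols, where $\Delta_j$ is the capacity gap of channel $j$. They asked which figure of merit governs the difficulty of the task, and whether there is a lower bound in terms of the gaps.

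Training symbols are costly because they displace data. However, a training sequence is only one way to spend redundancy on sensing. A receiver can also learn the noise level from violated parity checks, from a superimposed pilot, or from a layer of the code that it is able to decode. Error-estimating codes \cite{eec} are built on this observation. The fundamental cost of channel selection is therefore an optimum over all codes, and the number of training symbols only bounds it from above.

Once the codes are fixed, the problem is one of best-arm identification, whose high-confidence complexity is expressed through divergences between observation laws \cite{kcg,gk}. The difficulty lies in optimizing over the codes. Since the learner does not know the codeword, its observation law is a mixture of exponentially many product distributions. We need to know how large the divergence between two such mixtures can be.

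This difficulty does not arise if the sensing terminal knows the codeword, as in \cite{wujoudeh}. Feedback coding over one or several unknown channels \cite{lomnitz,yavastan,yavas} is also a different problem, in which the goal is to deliver a message. Closest to our setting, Weinberger and Merhav \cite{wm} derived achievable exponents for detecting a channel from an unknown codeword, and Weinberger and Kochman \cite{wk} reduced distributed hypothesis testing to the design of such channel-detection codes. Distributed hypothesis testing was posed by Ahlswede and Csisz\'ar \cite{ac}, who solved testing against independence. Achievable exponents are due to Han \cite{han} and to Shimokawa, Han and Amari \cite{sha}. Converse bounds are due to Rahman and Wagner \cite{rw} and to Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps,hlps2}. The bounds of \cite{hlps,hlps2} have the right quadratic order in the difference between two correlations, but do not match in general. We know of no earlier matching converse at all rates for two arbitrary crossover probabilities in $(0,1/2)$.

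\paragraph{Contributions}
We allow the learner to sense with arbitrary codes, each codeword being fresh and confined to one channel. We prove a sharp bound on the divergence between the outputs of two BSCs driven by the same code (Theorem~\ref{thm:div}). For $k$ BSCs with crossover probabilities in $(0,1/2)$, we then give a policy and a lower bound whose costs agree to first order as $\delta\to0$ (Theorems~\ref{thm:ach} and~\ref{thm:conv}). When only redundancy is charged, the optimum is a one-dimensional minimization, and the figure of merit is the difference of log-odds (Corollary~\ref{cor:closed}). For general DMCs with positive entries and small gaps, we prove a lower bound of order $\sum_j\Delta_j^{-2}\log(1/\delta)$ that holds for all codes (Theorem~\ref{thm:dmc}); its constant is not sharp. As a by-product, quantization and binning is shown to attain the Stein exponent for positively correlated doubly symmetric binary sources (Corollary~\ref{cor:dht}).

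Our codes are the channel-coding counterpart of the schemes in \cite{han,sha}, whose low-rate form appears in \cite{hlps}. The converse compares a Markov process with a time-changed copy of itself. This idea, and the quadratic bound \eqref{eq:quad} below, come from thermodynamic uncertainty relations \cite{gingrich,liu}. The new step is to combine the exact cost of the time change with a concavity property and a particular path, along which nothing is lost.

\paragraph{Outline}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:div} proves the divergence bound. The policy is analyzed in Section~\ref{sec:policy}, and the lower bounds are derived in Section~\ref{sec:lower}. Section~\ref{sec:dht} treats distributed hypothesis testing, and Section~\ref{sec:conclusion} concludes. Four lemmas are proved in the appendix.

\section{Preliminaries and System Model}\label{sec:model}

Logarithms are natural. We write $\Ent$ for entropy, $\mathrm D$ for Kullback--Leibler divergence, $h$ and $d(\cdot\|\cdot)$ for their binary versions, and $u*p:=u(1-p)+(1-u)p$. If $P$ is a distribution on $\{0,1\}^m$, then $P^p$ denotes the output distribution of a memoryless BSC with crossover probability $p$ and input distribution $P$.

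An \emph{instance} consists of $k\geq2$ DMCs $W_j\colon\mathcal X\to\mathcal Y$ with capacities $C_j$, exactly one of which is maximal. The gaps are $\Delta_j:=\max_iC_i-C_j$.

In each round, the learner uses its past observations and private randomness to choose a channel $j$ and a \emph{probe} $(m,P)$. Here $m\geq1$ is a length and $P$ is any distribution on $\mathcal X^m$. A word is drawn from $P$, independently of the past, and sent over $W_j$. The learner sees only the output word. The \emph{redundancy} of the probe is
\[
m\log|\mathcal X|-\Ent(P).
\]
If $P$ is uniform on a codebook, the word carries $\Ent(P)$ nats of payload, and the redundancy is the payload given up for sensing. The learner need not decode the payload, which may be protected by an outer code. A training sequence is a point mass $P$, and using only such probes gives the model of \cite{egger}.

The learner eventually stops and names a channel. Let $\rT$ and $\rR$ be the total length and total redundancy of its probes. For $\delta\in(0,1/2)$, a policy is \emph{$\delta$-correct} on a class if, on every instance of the class, $\EE\rT<\infty$ and the best channel is named with probability at least $1-\delta$. Given a price $\lambda\geq0$ per channel use, the cost is $\EE[\rR+\lambda\rT]$.

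A \emph{BSC instance} is a vector $\mathbf p\in(0,1/2)^k$ of crossover probabilities with a unique smallest entry. In the analysis, we label the channels so that this entry is $p_1$.

For $p,q\in(0,1/2)$ and $u\in[0,1/2]$, define
\begin{align}
g_p(u)&:=h(u*p)-h(u),\nonumber\\
E_u(p,q)&:=\sup_{z\in\mathbb R}\Big\{z(u*p)-(1-u)\log(1-q+qe^z)-u\log\big(q+(1-q)e^z\big)\Big\}.\label{eq:E}
\end{align}
The function $g_p$ decreases strictly from $h(p)$ to $0$; see \eqref{eq:area}. The function $E$ is jointly continuous, is convex in $q$, and vanishes at $q=p$. Hence it is nondecreasing as $q$ moves away from $p$. Moreover, $E_0(p,q)=d(p\|q)$ and $E_{1/2}=0$.

The quantity $E_u$ is a Chernoff exponent. If a word of Hamming weight $mu$ is sent over a BSC with crossover probability $q$, the output weight $\mathsf N$ satisfies
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pr[\mathsf N\leq m(u*p)]&\leq e^{-mE_u(p,q)}&&\text{if }q\geq p,\\
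\Pr[\mathsf N\geq m(u*p)]&\leq e^{-mE_u(p,q)}&&\text{if }q\leq p.
\end{aligned}
\end{equation}
Put $b=1-2u$, $\rho=1-2p$, $\sigma=1-2q$ and $\psi(b,z):=bz-\log\cosh z$. Replacing $z$ by $-2z$ in \eqref{eq:E} gives
\begin{equation}\label{eq:Epm}
E_u(p,q)=\sup_{z\in\mathbb R}\big\{\psi(b\rho,z)-\psi\big(b,\artanh(\sigma\tanh z)\big)\big\}.
\end{equation}
The objective is concave in $z$ and equals $b(\rho-\sigma)z-(1-\sigma^2)z^2/2+O(b|z|^3+z^4)$. Also, $g_p(u)=b^2(1-\rho^2)/2+O(b^4)$. Therefore, uniformly for $(p,q)$ in compact sets,
\begin{equation}\label{eq:S}
\lim_{u\uparrow1/2}\frac{E_u(p,q)}{g_p(u)}
=S(p,q):=\frac{(p-q)^2}{4p(1-p)q(1-q)}=\sinh^2\big(\theta(p)-\theta(q)\big),
\end{equation}
where $\theta(p):=\frac12\log\frac{1-p}{p}$.

\section{A Sharp Divergence Bound for Coded Inputs}\label{sec:div}

In this section, we bound what any probe reveals about the crossover probability. A policy uses a random collection of probes, so we state the bound for a measure on probes. A point mass gives the statement for a single code.

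\begin{theorem}\label{thm:div}
Let $p\in(0,1/2)$, and let $\nu$ be a measure on binary probes $(m,P)$ with $M:=\int m\,d\nu\in(0,\infty)$. Define $u\in[0,1/2]$ by
\begin{equation}\label{eq:match}
\int\big[\Ent(P^p)-\Ent(P)\big]\,d\nu=Mg_p(u).
\end{equation}
Then, for every $q\in(0,1/2)$,
\[
\int\kl{P^p}{P^q}d\nu\leq ME_u(p,q).
\]
\end{theorem}

The number $u$ exists because $0\leq\Ent(P^p)-\Ent(P)\leq mh(p)$. It does not depend on $q$, which will be essential in Section~\ref{sec:lower}. The bound is asymptotically attained by the uniform distribution on the words of weight $\lfloor mu\rfloor$. Indeed, its entropy increase is at most $mg_p(u)+o(m)$, while \eqref{eq:chernoff} and data processing show that its divergence is at least $mE_u(p,q)-o(m)$.

We need four lemmas. For $x=\tanh^2\alpha\in[0,1)$ and $\kappa\in\mathbb R$, let
\begin{align*}
\iota(x)&:=\alpha\tanh\alpha=\sum_{n\geq0}\frac{x^{n+1}}{2n+1},\\
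\phi_\kappa(\alpha,\gamma)&:=\frac12\Big[1-\frac{\cosh\gamma}{\cosh\alpha}+\kappa(\gamma-\alpha)\tanh\alpha\Big],
\qquad c_\kappa(x):=\max_{\gamma\in\mathbb R}\phi_\kappa(\alpha,\gamma).
\end{align*}
The maximum is attained where $\sinh\gamma=\kappa\sinh\alpha$, and its value does not depend on the sign of $\alpha$.

Consider an irreducible continuous-time Markov chain on a finite set, with jump rates $\Lambda(y,y')$, that is reversible with respect to a distribution $\pi$. Let $P_t$ be its distribution at time $t$. For $t>0$ and each unordered pair $e=\{y,y'\}$ with positive rates, set
\[
f=P_t(y)\Lambda(y,y'),\quad f'=P_t(y')\Lambda(y',y),\quad
a_e(t):=2(f+f'),\quad x_e(t):=\Big(\frac{f-f'}{f+f'}\Big)^2.
\]
The \emph{entropy production} is $\cI(t):=\sum_ea_e(t)\,\iota(x_e(t))$.

\begin{lemma}\label{lem:derivative}
For $t>0$, we have $-\frac{d}{dt}\kl{P_t}{\pi}=\cI(t)$. If $t(s)>0$ is differentiable, then for $s>0$,
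\[
\frac{d}{ds}\kl{P_{t(s)}}{P_s}\leq\sum_ea_e(t(s))\,c_{t'(s)}\big(x_e(t(s))\big).
\]
\end{lemma}

\begin{lemma}\label{lem:concave}
For every $\kappa\in\mathbb R$, the ratio $c_\kappa'(x)/\iota'(x)$ is nonnegative and nonincreasing on $[0,1)$, and equals $(\kappa-1)^2/4$ at $x=0$. Thus $c_\kappa$ is a nondecreasing concave function of $\iota$, and
\begin{equation}\label{eq:quad}
c_\kappa(x)\leq\tfrac14(\kappa-1)^2\iota(x).
\end{equation}
\end{lemma}

For BSCs, we use the chain on $\{0,1\}^m$ that starts from $P$ and flips each coordinate at rate $1/2$. Then $P^p=P_{t_p}$ with $t_p:=-\log(1-2p)$, and $\sum_ea_e(t)=m$. Denote the entropy production of this chain by $\cI_P$. Lemma~\ref{lem:derivative} gives
\begin{equation}\label{eq:area}
\Ent(P^p)-\Ent(P)=\int_0^{t_p}\cI_P(t)\,dt,\qquad
g_p(u)=\int_0^{t_p}\iota(b^2e^{-2t})\,dt,
\end{equation}
where $b=1-2u$. The second identity is the first one for a single Bernoulli$(u)$ bit. The next lemma, in the spirit of Mrs.~Gerber's lemma \cite{wz}, says that entropy production decays most slowly for independent bits of equal bias.

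\begin{lemma}\label{lem:compare}
For $t>0$, we have $\cI_P(t)\leq m\,\iota(e^{-2t})$. If $\int\cI_P(t)\,d\nu\leq M\iota(x)$ for some $t>0$ and $x\in[0,1)$, then $\int\cI_P(t+v)\,d\nu\leq M\iota(e^{-2v}x)$ for all $v\geq0$.
\end{lemma}

We apply Lemma~\ref{lem:derivative} along the path defined by
\begin{equation}\label{eq:path}
e^{-t(s)}=\frac{\sinh(t_q-s)+e^{-t_p}\sinh s}{\sinh t_q},\qquad0\leq s\leq t_q.
\end{equation}
It satisfies $t(0)=0$ and $t(t_q)=t_p$. The path is suggested by the Schr\"odinger bridge \cite{leonard} between two biased bits, although the proof does not use that theory.

\begin{lemma}\label{lem:path}
Let $b=1-2u\in(0,1)$. Along \eqref{eq:path}, put
\[
\kappa(s)=t'(s),\qquad x(s)=b^2e^{-2t(s)},\qquad
\omega(s)=\frac{c'_{\kappa(s)}(x(s))}{\iota'(x(s))}.
\]
Then (a) $\int_0^{t_q}c_{\kappa(s)}(x(s))\,ds\leq E_u(p,q)$, and (b) $\omega/\kappa$ is nondecreasing on every interval on which $\kappa>0$.
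\end{lemma}

Lemmas~\ref{lem:derivative}--\ref{lem:path} are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Convexity of the divergence gives $\kl{P^p}{P^q}\leq m\,d(p\|q)$, which settles the case $u=0$. If $u=1/2$, then \eqref{eq:area} forces $P$ to be uniform $\nu$-almost everywhere, and the divergence vanishes. Assume now that $0<u<1/2$.

The function $e^{-t(s)}$ is positive and strictly convex. Let $s_1\leq t_q$ be the first time at which $t(s)=t_p$. By convexity, $\kappa>0$ on $[0,s_1)$, and $t(s)\geq t_p$ on $[s_1,t_q]$. As $s\downarrow0$, we have $t(s)/s\to\kappa(0)\in(0,\infty)$, and so
\[
\kl{P_{t(s)}}{P_s}\leq m\,d\Big(\tfrac{1-e^{-t(s)}}2\Big\|\tfrac{1-e^{-s}}2\Big)\longrightarrow0.
\]

By Lemma~\ref{lem:concave}, every $y\in[0,1)$ satisfies the tangent inequality
\[
c_{\kappa(s)}(y)\leq c_{\kappa(s)}(x(s))+\omega(s)\big[\iota(y)-\iota(x(s))\big].
\]
Insert this into Lemma~\ref{lem:derivative}, and integrate first over $s$ and then over $\nu$. The integrals converge absolutely, since $\omega$ is bounded and $\cI_P(t)\leq m\,\iota(e^{-2t})$ has at most a logarithmic singularity at $t=0$. Using Lemma~\ref{lem:path}(a), we obtain
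\begin{equation}\label{eq:remainder}
\int\kl{P^p}{P^q}d\nu\leq ME_u(p,q)+\int_0^{t_q}\omega(s)\,\Xi(t(s))\,ds,
\end{equation}
where
\[
\Xi(t):=\int\cI_P(t)\,d\nu-M\iota(b^2e^{-2t}).
\]

It remains to show that the last integral in \eqref{eq:remainder} is nonpositive. By \eqref{eq:match} and \eqref{eq:area}, we have $\int_0^{t_p}\Xi(t)\,dt=0$. By Lemma~\ref{lem:compare}, once $\Xi$ is nonpositive, it stays nonpositive. Hence there is $t^\circ\in[0,t_p)$ such that $\Xi>0$ on $(0,t^\circ)$ and $\Xi\leq0$ on $(t^\circ,\infty)$. Since $\omega\geq0$, the interval $[s_1,t_q]$ contributes at most zero. Choose $s^\circ\in[0,s_1)$ with $t(s^\circ)=t^\circ$. Applying Lemma~\ref{lem:path}(b) on each side of $s^\circ$ gives
\[
\int_0^{s_1}\omega(s)\,\Xi(t(s))\,ds
\leq\frac{\omega(s^\circ)}{\kappa(s^\circ)}\int_0^{s_1}\Xi(t(s))\,\kappa(s)\,ds
=\frac{\omega(s^\circ)}{\kappa(s^\circ)}\int_0^{t_p}\Xi(t)\,dt=0.\qedhere
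\]
\end{proof}

The theorem has a form in which the length does not appear.

\begin{corollary}\label{cor:free}
For all $m$, all distributions $P$ on $\{0,1\}^m$ and all $p,q\in(0,1/2)$,
\[
\kl{P^p}{P^q}\leq S(p,q)\,\big[\Ent(P^p)-\Ent(P)\big].
\]
\end{corollary}
\begin{proof}
We may assume that $P$ is not uniform. Let $\nu$ give mass $1$ to $(m,P)$ and mass $n$ to a single uniform bit. As $n\to\infty$, the solution of \eqref{eq:match} tends to $1/2$. The claim follows from Theorem~\ref{thm:div} and \eqref{eq:S}.
\end{proof}

The redundancy of a probe splits into two nonnegative parts:
\begin{equation}\label{eq:split}
m\log2-\Ent(P)=\big[\Ent(P^p)-\Ent(P)\big]+\big[m\log2-\Ent(P^p)\big].
\end{equation}
Theorem~\ref{thm:div} concerns the first part. The second part is needed to rule out a noisier channel, by the following known consequence of reversibility (cf.~\cite{shiraishi}).

\begin{lemma}\label{lem:reverse}
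If $0<p\leq q<1/2$, then $\kl{P^p}{P^q}\leq m\log2-\Ent(P^p)$.
\end{lemma}
\begin{proof}
Let $F=2^mP^p$, and let $K$ be the transition operator of the chain for time $(t_q-t_p)/2$. It is self-adjoint under the uniform distribution. The right side minus the left side equals $\langle F,\log K^2F\rangle$. By Jensen's inequality, this is at least $\langle F,K\log KF\rangle=\langle KF,\log KF\rangle\geq0$.
\end{proof}

\section{Best Channel Identification From Coded Data}\label{sec:policy}

For a BSC instance $\mathbf p$ and $\lambda\geq0$, define
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda(\mathbf p):=1+\inf\sum_{j=1}^kw_j\big[g_{p_j}(u_j)+\lambda\big],
\end{equation}
where the infimum is over all $w_j\geq0$ and $u_j\in[0,1/2]$ such that
\begin{equation}\label{eq:constraint}
w_1E_{u_1}(p_1,q)+w_jE_{u_j}(p_j,q)\geq1
\qquad\text{for all }j\geq2\text{ and }q\in[p_1,p_j].
\end{equation}
The constraints are met by $u_j=0$ and large $w_j$, so $\Gamma_\lambda$ is finite.

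The policy \policy{} in Algorithm~\ref{alg} attains this cost without knowing $\mathbf p$. Its codes are unions of Hamming spheres around random centers. The payload selects both a center and a point on its sphere, and the learner only checks whether the output is close to some center. Training symbols are used for a rough initial estimate and as a fallback, and their share of the expected cost vanishes with $\delta$. We make no claim of computational efficiency.

\begin{algorithm}[t]
\caption{\policy}\label{alg}
\textbf{Require:} $\delta\in(0,1/2)$ and $\lambda\geq0$. Set $L=\log(4/\delta)$ and $\eta=L^{-1/5}$.
\begin{enumerate}
\item Send $\lceil\sqrt L\rceil$ training symbols over each channel. Let $\hat p_j$ be the empirical crossover probabilities, and let $i$ minimize $\hat p_i$. Put $\bar p_i=\hat p_i+2\eta$ and $\bar p_j=\hat p_j-2\eta$ for $j\neq i$. Unless $\bar p_i<\bar p_j<1/2$ for all $j\neq i$, go to Step~5.

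\item Minimize $\sum_jm_j[g_{\bar p_j}(u_j)+\lambda]$ over integers $m_j\in[L^{0.9},L^2]$ and $u_j\in[0,\frac12-L^{-0.1}]$ with $m_ju_j$ an integer, subject to
\[
m_iE_{u_i}(\bar p_i,q)+m_jE_{u_j}(\bar p_j,q)\geq L
\quad\text{for all }j\neq i,\ q\in[\bar p_i,\bar p_j].
\]
If there is no admissible choice, go to Step~5.

\item Put $L_i=L$ and $L_j=\log L$ for $j\neq i$. For every $j$, put $r_j=u_j*\bar p_j$ and draw
\[
N_j=\big\lceil\exp\big(m_j[\log2-h(r_j)]-L_j\big)\big\rceil
\]
independent uniform centers in $\{0,1\}^{m_j}$. Probe channel $j$ with the modulo-two sum of a uniformly chosen center and a uniform word of weight $m_ju_j$.

\item Call channel $j$ \emph{close} if its output is within Hamming distance $m_jr_j$ of one of its centers. If $i$ is the only close channel, output $i$ and stop.

\item Send fresh training symbols over all channels in turn. After $n$ symbols per channel, stop if one empirical crossover probability is below all the others by more than $2\sqrt{\log(8kn^2/\delta)/(2n)}$, and output that channel.
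\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:ach}
The policy \policy{} is $\delta$-correct on BSC instances. For every $\lambda\geq0$ and every BSC instance $\mathbf p$,
\[
\limsup_{\delta\to0}\frac{\EE[\rR+\lambda\rT]}{\log(1/\delta)}\leq\Gamma_\lambda(\mathbf p).
\]
\end{theorem}

\begin{proof}
\emph{The fallback.} By Hoeffding's inequality and a union bound, Step~5 errs with probability at most $\sum_n\delta/(4n^2)\leq\delta/2$. On a fixed instance, its threshold is below half the smallest difference $p_j-p_1$ for all $n\geq n_0$, where $n_0=O(L)$. The probability of not having stopped by such an $n$ decays exponentially in $n$, uniformly in $\delta$. Hence Step~5, if reached, has expected length $O(L)$.

\emph{Correctness.} Condition on Step~1, and suppose that Step~3 is reached. The centers that the payload did not select are uniform and independent of the output. A ball of radius $m_jr_j$ has at most $e^{m_jh(r_j)}$ points. Therefore
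\begin{equation}\label{eq:false}
\Pr[\text{an unselected center of channel $j$ is within distance $m_jr_j$ of its output}]\leq e^{-L_j}.
\end{equation}
The distance between the output and the selected center obeys \eqref{eq:chernoff}.

Suppose that $i$ is not the best channel, so that $p_j<p_i$ for some $j$. Let $q$ be the point of $[\bar p_i,\bar p_j]$ nearest to $p_i$. Either $q=\bar p_i$, in which case $E_{u_i}(\bar p_i,q)=0$, or $\bar p_i<q\leq p_i$. In both cases \eqref{eq:chernoff}, \eqref{eq:false} and the monotonicity of $E$ in $q$ give
\[
\Pr[i\text{ is close}]\leq e^{-m_iE_{u_i}(\bar p_i,q)}+e^{-L}.
\]
Likewise, either $q=\bar p_j$ or $p_j<q<\bar p_j$, and so
\[
\Pr[j\text{ is not close}]\leq e^{-m_jE_{u_j}(\bar p_j,q)}.
\]
The two events are independent. By the constraint in Step~2, Step~4 outputs $i$ with probability at most $2e^{-L}=\delta/2$. The total error probability is at most $\delta$.

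\emph{Redundancy of a probe.} Let $P$ be the input distribution on channel $j$ in Step~3. Averaging over the centers gives
\[
\EE\sum_xP(x)^2\leq\frac1{N_j\binom{m_j}{m_ju_j}}+2^{-m_j}.
\]
Now use $\Ent(P)\geq-\log\sum_xP(x)^2$, Jensen's inequality and $\binom m{mu}\geq e^{mh(u)}/(m+1)$. The expected redundancy of the probe is at most
\begin{equation}\label{eq:red}
m_jg_{\bar p_j}(u_j)+L_j+\log(m_j+2).
\end{equation}

\emph{Total cost.} Let $\mathcal G$ be the event that $|\hat p_j-p_j|\leq\eta$ for all $j$. Its complement has probability at most $2k\exp(-2L^{0.1})$. Step~3 never costs more than $O(L^2)$, so this complement contributes $o(1)$.

On $\mathcal G$ and for small $\delta$, we have $i=1$ and
\[
p_1+\eta\leq\bar p_1\leq p_1+3\eta,\qquad p_j-3\eta\leq\bar p_j\leq p_j-\eta\quad(j\geq2).
\]
Fix $\epsilon>0$ and a point $(w,u)$ that satisfies \eqref{eq:constraint}. We may assume that all $u_j<1/2$, since a pair $(w_j,1/2)$ can be replaced by $(0,0)$. Take $m_j=\lceil((1+\epsilon)w_j+\epsilon)L\rceil$, and round $u_j$ down to a multiple of $1/m_j$. By uniform continuity of $E$ on compact sets, this choice is admissible in Step~2 for small $\delta$. As $\epsilon$ and $(w,u)$ are arbitrary, the minimum in Step~2 is at most $(\Gamma_\lambda-1+o(1))L$, uniformly on $\mathcal G$. By \eqref{eq:red}, Step~3 has expected cost at most $(\Gamma_\lambda+o(1))L$.

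Finally, on $\mathcal G$ the mean relative distance $u_j*p_j$ from the selected center is below $r_j$ for $j=1$ and above $r_j$ for $j\geq2$. In both cases the margin is at least $2L^{-0.1}\eta$. By Hoeffding's inequality and \eqref{eq:false}, Step~5 is reached with probability at most $k\exp(-8L^{0.3})+k/L$. Steps~1 and~5 thus contribute $o(L)$.
\end{proof}

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

Fix a $\delta$-correct policy and an instance. Let $\nu_j(A)$ be the expected number of probes from the set $A$ that are applied to channel $j$, and let $M_j=\int m\,d\nu_j<\infty$. Write $d_\delta:=d(\delta\|1-\delta)$, so that $d_\delta\geq\log(1/(2.4\delta))$ \cite{kcg}.

We use the standard change of measure \cite{kcg,egger}. If $(V_j)$ is an instance of the class with a different best channel, then
\begin{equation}\label{eq:com}
\sum_{j=1}^k\int\kl{PW_j^{\otimes m}}{PV_j^{\otimes m}}d\nu_j\geq d_\delta.
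\end{equation}
Indeed, by the chain rule the left side is the divergence between the two laws of the stopped history. The inequality is data processing applied to the event that the best channel of $(W_j)$ is named.

\subsection{Binary Symmetric Channels}

\begin{theorem}\label{thm:conv}
Let $\delta\in(0,1/2)$ and $\lambda\geq0$. Every policy that is $\delta$-correct on BSC instances satisfies, on every BSC instance $\mathbf p$,
\[
\EE[\rR+\lambda\rT]\geq\Gamma_\lambda(\mathbf p)\,d_\delta.
\]
With Theorem~\ref{thm:ach}, the optimal cost is therefore $(\Gamma_\lambda(\mathbf p)+o(1))\log(1/\delta)$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Define $u_j$ by \eqref{eq:match} with $\nu=\nu_j$ and $p=p_j$; if $M_j=0$, take any $u_j$. Put $A:=\int[m\log2-\Ent(P^{p_1})]\,d\nu_1$. By \eqref{eq:split},
\begin{equation}\label{eq:total}
\EE[\rR+\lambda\rT]\geq A+\sum_jM_j\big[g_{p_j}(u_j)+\lambda\big].
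\end{equation}
Let $\mathbf q$ be a BSC instance whose best channel is not $1$. By \eqref{eq:com} and Theorem~\ref{thm:div},
\[
\sum_iM_iE_{u_i}(p_i,q_i)\geq d_\delta.
\]
Given $j\geq2$ and $q\in[p_1,p_j]$, the vector with $q_1=q_j=q$ and $q_i=p_i$ otherwise is a limit of such instances. By continuity, $w_j=M_j/d_\delta$ and $u_j$ satisfy \eqref{eq:constraint}. The sum in \eqref{eq:total} is therefore at least $(\Gamma_\lambda-1)d_\delta$.

If in addition $q_1\geq p_1$, we may bound the first term of \eqref{eq:com} by Lemma~\ref{lem:reverse} instead. This gives
\[
A+\sum_{i\geq2}M_iE_{u_i}(p_i,q_i)\geq d_\delta.
\]
Letting $\mathbf q\to(p_2,p_2,p_3,\dots,p_k)$ yields $A\geq d_\delta$, which completes the proof.
\end{proof}

When time is free, the optimization can be carried out almost completely.

\begin{corollary}\label{cor:closed}
For a BSC instance, let $S_j=S(p_1,p_j)$ and $S_{\min}=\min_{j\geq2}S_j$. Then
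\begin{equation}\label{eq:closed}
\Gamma_0(\mathbf p)=\min_{v>1/S_{\min}}(1+v)\Big(1+\sum_{j\geq2}\frac1{vS_j-1}\Big).
\end{equation}
In particular,
\[
1+\sum_{j\geq2}\frac1{S_j}\leq\Gamma_0(\mathbf p)\leq2+6\sum_{j\geq2}\frac1{S_j}.
\]
For $k=2$, we have $\Gamma_0=\coth^2(\ell/4)$, where $\ell=\log\frac{(1-p_1)p_2}{p_1(1-p_2)}$.
\end{corollary}

\begin{proof}
Let $\Gamma'$ be the infimum of $1+\sum_jv_j$ over $v_j\geq0$ subject to
\[
v_1S(p_1,q)+v_jS(p_j,q)\geq1\qquad\text{for all }j\geq2,\ q\in[p_1,p_j].
\]
Take $w_j=(1+\epsilon)v_j/g_{p_j}(u)$ in \eqref{eq:Gamma} and let $u\uparrow1/2$. By \eqref{eq:S}, this shows that $\Gamma_0\leq\Gamma'$. Conversely, repeat the proof of Theorem~\ref{thm:conv} with Corollary~\ref{cor:free} in place of Theorem~\ref{thm:div}. It gives $\EE\rR\geq\Gamma'd_\delta$ for every $\delta$-correct policy. Hence $\Gamma_0\geq\Gamma'$ by Theorem~\ref{thm:ach}.

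Use $\sinh^2y=(\cosh2y-1)/2$ and minimize over $\theta(q)$. The minimizer lies between $\theta(p_j)$ and $\theta(p_1)$, and
\[
\min_q\big[v_1S(p_1,q)+v_jS(p_j,q)\big]=\tfrac12\Big[\sqrt{(v_1+v_j)^2+4v_1v_jS_j}-v_1-v_j\Big].
\]
The $j$th constraint is thus $v_1v_jS_j\geq1+v_1+v_j$. Eliminating $v_j=(1+v_1)/(v_1S_j-1)$ gives \eqref{eq:closed}. The lower estimate follows from $v_j\geq1/S_j$, and the upper estimate from the choice $v=1+2/S_{\min}$. For $k=2$, the optimum has $v_1=v_2=(1+\sqrt{1+S_2})/S_2$. Since $S_2=\sinh^2(\ell/2)$, its value is $\coth^2(\ell/4)$.
\end{proof}

\begin{remark}
With training sequences alone, the optimal cost is asymptotically $(\log2+\lambda)T^*\log(1/\delta)$, where $T^*$ is the minimum of $\sum_jw_j$ subject to \eqref{eq:constraint} with all $u_j=0$ \cite{gk}. At this minimum, all $w_j$ are positive and $w_1[\log2-h(p_1)]\geq w_1d(p_1\|p_2)\geq1$. Hence
\[
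\Gamma_\lambda\leq1+\sum_jw_j[h(p_j)+\lambda]<(\log2+\lambda)T^*,
\]
so training is suboptimal on every instance. For $\mathbf p=(0.01,0.02)$, we have $\Gamma_0\approx33$, whereas $T^*\log2\approx800$. For $\mathbf p=(p,2p)$ and $p\to0$, the constant $\Gamma_0$ tends to $(3+2\sqrt2)^2<34$, whereas $T^*\geq1/d(p\|2p)\to\infty$. Approaching $\Gamma_0$ as above takes increasingly long probes, and $\Gamma_\lambda$ accounts for this time.
\end{remark}

\subsection{General Discrete Memoryless Channels}

For general channels we do not determine the optimal constant. Lemmas~\ref{lem:derivative} and~\ref{lem:concave} nevertheless show that no code removes the inverse-square dependence on the gaps. For a channel $W_j$ with positive entries, let $Q_j$ be its output distribution under the uniform input, and put $\mu_j:=\min_{x,y}W_j(y|x)/Q_j(y)$.

\begin{theorem}\label{thm:dmc}
Consider a policy that is $\delta$-correct on all instances with alphabets $\mathcal X$ and $\mathcal Y$. For a given instance, let $\mathcal J$ be the set of channels with positive entries and $0<\Delta_j\leq\mu_jC_j/2$. Then
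\[
\EE\rR\geq2d_\delta\sum_{j\in\mathcal J}\frac{\mu_j^2C_j^2}{\Delta_j^2}.
\]
\end{theorem}

\begin{proof}
Fix $j\in\mathcal J$. Since $C_j>0$, we have $\mu_j<1$. Put $t=-\log(1-\mu_j)\geq\mu_j$. For $s\geq0$, the matrix
\[
V_s(y|x):=Q_j(y)+e^{t-s}\big[W_j(y|x)-Q_j(y)\big]
\]
is a channel, and $V_t=W_j$. For a probe $(m,P)$, the laws $P_s:=PV_s^{\otimes m}$ evolve by the chain that resamples each coordinate from $Q_j$ at rate $1$. This chain is reversible with respect to $\pi=Q_j^{\otimes m}$.

Let $0<s<t$ and $\kappa=t/s$. Apply Lemma~\ref{lem:derivative} along the path $v\mapsto\kappa v$, $0<v\leq s$. The initial divergence vanishes, because $\kl{P_{\kappa v}}{P_v}\leq m\,d(e^{-\kappa v}\|e^{-v})\to0$ as $v\downarrow0$. With \eqref{eq:quad}, we get
\[
\kl{P_t}{P_s}\leq\frac{(\kappa-1)^2}{4\kappa}\kl{P_0}{\pi}
\leq\frac{(t-s)^2}{4ts}\big[m\log|\mathcal X|-\Ent(P)\big].
\]
The last step is data processing, since $V_0$ maps the uniform input to $Q_j$.

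The channel $W_j$ is a mixture of $V_s$, with weight $e^{s-t}$, and a channel of zero capacity. By convexity, $V_s$ has capacity at least $e^{t-s}C_j$. Put $\epsilon=\Delta_j/C_j\leq t/2$. If $0<s<t-\epsilon$, replacing $W_j$ by $V_s$ makes $j$ the best channel. Apply \eqref{eq:com} and let $s\uparrow t-\epsilon$. The expected redundancy spent on channel $j$ is at least
\[
\frac{4t(t-\epsilon)}{\epsilon^2}\,d_\delta\geq\frac{2\mu_j^2}{\epsilon^2}\,d_\delta.
\]
Summing over $j\in\mathcal J$ proves the theorem.
\end{proof}

Training sequences have $\rR=\rT\log|\mathcal X|$. Under its hypotheses, Theorem~\ref{thm:dmc} therefore also gives a gap-based lower bound on the sample complexity in the model of \cite{egger}.

\section{A Consequence for Distributed Hypothesis Testing}\label{sec:dht}

Let $\mathsf X$ be uniform on $\{0,1\}^m$. Let $\mathsf Y$ be its image under a BSC whose crossover probability is $p$ under the null hypothesis and $q$ under the alternative. A detector sees $\mathsf Y$ and a function $\mathsf K$ of $\mathsf X$ that takes at most $e^{mR}$ values. The Stein exponent $\mathcal E(R)$ is the best exponential decay rate of the probability of wrongly accepting the null, subject to a vanishing probability of wrongly rejecting it \cite{ac}.

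\begin{corollary}\label{cor:dht}
For distinct $p,q\in(0,1/2)$ and $R>0$,
\[
\mathcal E(R)=
\begin{cases}
\max\{E_u(p,q):u\in[0,1/2],\ g_p(u)\leq R\},&q<p,\\[1mm]
\max_{u\in[0,1/2]}\min\{E_u(p,q),\,R-g_p(u)\},&q>p.
\end{cases}
\]
\end{corollary}

\begin{proof}
For the converse, let $\nu$ be the distribution of the conditional law of $\mathsf X$ given $\mathsf K$, and define $u$ by \eqref{eq:match}. The divergence between the two laws of $(\mathsf K,\mathsf Y)$ is $D_m=\int\kl{P^p}{P^q}d\nu$. By data processing, the exponent of a sequence of tests is at most $\limsup_mD_m/m$. Theorem~\ref{thm:div} gives $D_m\leq mE_u(p,q)$, and \eqref{eq:split} gives
\[
mR\geq m\log2-\Ent(\mathsf X\mid\mathsf K)=mg_p(u)+\int\big[m\log2-\Ent(P^p)\big]\,d\nu.
\]
The last integral is nonnegative. If $q>p$, it is at least $D_m$ by Lemma~\ref{lem:reverse}. This proves both upper bounds.

Achievability is by quantization and binning \cite{sha}, which we recall for completeness. Draw $\lceil e^{m(\log2-h(u)+\epsilon)}\rceil$ uniform centers, and assign them independently to $\lfloor e^{mR}\rfloor-1$ bins. The encoder sends the bin of the first center at distance $\lfloor mu\rfloor$ from $\mathsf X$. If there is none, which has vanishing probability, it sends the remaining message and the null is rejected.

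Take $\bar p$ strictly between $p$ and $q$. The detector decides for the smaller crossover probability if and only if some center of the bin is within distance $m(u*\bar p)$ of $\mathsf Y$. Given $\mathsf X$, $\mathsf Y$ and the selected index, every other center has a distribution bounded by twice the uniform one. So an unselected center passes the test with probability at most $e^{-m(R-g_{\bar p}(u)-\epsilon)+o(m)}$. This event can cause a wrong acceptance only if $q>p$, and a wrong rejection only if $q<p$. The selected center is controlled by \eqref{eq:chernoff} under the alternative and by the law of large numbers under the null. Markov's inequality gives a deterministic code with the same exponents. Now let $\epsilon\to0$ and $\bar p\to p$, and use continuity in $u$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the high-confidence cost of identifying the best of $k$ BSCs when arbitrary codes may replace training sequences. Unions of Hamming spheres are optimal at every price of time, and the least redundancy is governed by the differences of log-odds. For general DMCs with positive entries and small gaps, codes cannot change the inverse-square dependence on the gaps.

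Three questions remain open. The first is the exact constant for other channel families; our proof uses that the conditional law of a bit is described by a single bias. The second is whether codewords spread jointly over several channels can lower the cost. The third is the optimal trade-off when a probe is charged for the mutual information lost on the actual channel, in place of the redundancy at its input.

\appendix

We twice use the following fact. Suppose that $\sum_nA_nx^n$ and $\sum_nB_nx^n$ converge on $[0,1)$, that $B_n>0$, and that $A_n/B_n$ is nonincreasing. Then the ratio of the two series is nonincreasing. Indeed, $x$ times its derivative is the covariance of $n$ and $A_n/B_n$ under weights proportional to $B_nx^n$.

\subsection{Proof of Lemma~\ref{lem:derivative}}

For a pair $e$, write $f/f'=e^{2\alpha}$. Then
\[
x_e=\tanh^2\alpha,\qquad f=\frac{a_ee^{\alpha}}{4\cosh\alpha},\qquad f'=\frac{a_ee^{-\alpha}}{4\cosh\alpha}.
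\]
The net flow from $y$ to $y'$ is $f-f'=\frac12a_e\tanh\alpha$. By reversibility, the pair contributes $(f-f')\log(f/f')=a_e\,\iota(x_e)$ to $-\frac d{dt}\kl{P_t}\pi$. This proves the first claim.

Now let $t=t(s)$ and $\kappa=t'(s)$. Let $\tilde f,\tilde f'$ be the flows of the pair at time $s$, and define $\gamma$ by $\tilde f/\tilde f'=e^{\alpha+\gamma}$. We have
\[
\frac d{ds}\kl{P_{t(s)}}{P_s}
=\kappa\sum_y\dot P_t(y)\log\frac{P_t(y)}{P_s(y)}-\sum_y\dot P_s(y)\frac{P_t(y)}{P_s(y)}.
\]
Since $P_t(y)/P_s(y)=f/\tilde f$ and $P_t(y')/P_s(y')=f'/\tilde f'$, the contribution of the pair is
\[
\kappa(f-f')(\gamma-\alpha)+(\tilde f-\tilde f')\Big(\frac f{\tilde f}-\frac{f'}{\tilde f'}\Big).
\]
The second term equals
\[
f+f'-fe^{-\alpha-\gamma}-f'e^{\alpha+\gamma}=\frac{a_e}2\Big(1-\frac{\cosh\gamma}{\cosh\alpha}\Big).
\]
The contribution is thus $a_e\phi_\kappa(\alpha,\gamma)\leq a_ec_\kappa(x_e)$.\qed

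\subsection{Proof of Lemma~\ref{lem:concave}}

At $\kappa=1$, the maximizer is $\gamma=\alpha$, so $c_\kappa$ and $\partial_\kappa c_\kappa=\frac12(\gamma-\alpha)\tanh\alpha$ both vanish. Differentiating $\sinh\gamma=\kappa\sinh\alpha$ gives $\partial_\kappa^2c_\kappa=\frac12x/\sqrt{1+(\kappa^2-1)x}$. Hence
\begin{equation}\label{eq:integral}
c_\kappa(x)=\frac12\int_1^\kappa(\kappa-z)\frac{x}{\sqrt{1+(z^2-1)x}}\,dz.
\end{equation}
For $a\geq-1$, the function $x/\sqrt{1+ax}$ has first derivative $(1+ax/2)(1+ax)^{-3/2}>0$ and second derivative $-a(1+ax/4)(1+ax)^{-5/2}$. In particular, $c_\kappa'\geq0$ and $c_\kappa'(0)=(\kappa-1)^2/4$, while $\iota'(0)=1$. It remains to prove that $c_\kappa'/\iota'$ is nonincreasing.

If $\kappa\geq1$, then $c_\kappa$ is concave in $x$ by \eqref{eq:integral}. Since $\iota$ is increasing and convex, the claim follows.

Let $0\leq\kappa<1$. Expanding \eqref{eq:integral}, the coefficient of $x^{n+1}$ in $c_\kappa$ is
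\[
\frac12\binom{2n}n4^{-n}J_n,\qquad J_n:=\int_\kappa^1(z-\kappa)(1-z^2)^n\,dz.
\]
Under the density proportional to $z(1-z^2)^n$ on $(0,1)$, the decreasing function $1-z^2$ has mean $(n+1)/(n+2)$. Reweighting by the nondecreasing function $(1-\kappa/z)_+$ cannot increase this mean. So $J_{n+1}/J_n\leq(n+1)/(n+2)$. Divide the coefficient of $x^{n+1}$ in $c_\kappa$ by the coefficient $1/(2n+1)$ in $\iota$. When $n$ increases by one, this quotient is multiplied by
\[
\frac{2n+1}{2n+2}\cdot\frac{2n+3}{2n+1}\cdot\frac{J_{n+1}}{J_n}\leq\frac{2n+3}{2n+4}<1.
\]
The fact on power series, applied to $c_\kappa'$ and $\iota'$, proves the claim.

Finally, substituting $-\gamma$ for $\gamma$ shows that $c_{-\kappa}=c_\kappa+\kappa\iota$. This covers negative values of the parameter.\qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Identify bits with signs. Let $\mathsf Y$ be the state of the chain at time $t$, and let $\mathsf B_i=\EE[\mathsf Y_i\mid\mathsf Y_{\sim i}]$, where $\mathsf Y_{\sim i}$ denotes all coordinates but the $i$th. The definitions of $a_e$ and $x_e$ give
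\[
\cI_P(t)=\sum_{i=1}^m\EE\,\iota(\mathsf B_i^2).
\]
If $\mathsf X$ is the initial state, then $\mathsf B_i=e^{-t}\EE[\mathsf X_i\mid\mathsf Y_{\sim i}]$. So $|\mathsf B_i|\leq e^{-t}$, which is the first claim.

Define $\mathsf Y'$ and $\mathsf B_i'$ in the same way at time $t+v$. The additional noise is independent across coordinates, so $\mathsf B_i'=e^{-v}\EE[\mathsf B_i\mid\mathsf Y'_{\sim i}]$. The function $y\mapsto\iota(y^2)$ is convex, and therefore
\[
\cI_P(t+v)\leq\sum_{i=1}^m\EE\,\iota(e^{-2v}\mathsf B_i^2).
\]
Define $\Phi$ by $\Phi(\iota(y))=\iota(e^{-2v}y)$. The coefficient quotients $e^{-2v(n+1)}$ of the two series are nonincreasing. By the fact on power series, $\Phi$ is increasing and concave. Apply Jensen's inequality to the probability measure $M^{-1}\int\sum_i\EE[\,\cdot\,]\,d\nu$. We obtain
\[
\frac1M\int\cI_P(t+v)\,d\nu\leq\Phi\Big(\frac1M\int\cI_P(t)\,d\nu\Big)\leq\Phi(\iota(x))=\iota(e^{-2v}x).
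\]
This is the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:path}}

\emph{Part (a).} For $\zeta_1\in(-1,1)$ and $s\in[0,t_q]$, define
\begin{align*}
\zeta(s)&=\zeta_1e^{s-t_q},& z(s)&=\artanh\zeta(s),&
\beta(s)&=e^{-s}\tanh\big(\artanh b-z(0)\big),\\
\alpha&=\artanh\beta+z,&\gamma&=\artanh\beta-z,&
B&=\tanh\alpha=\frac{\beta+\zeta}{1+\beta\zeta}.
\end{align*}
The product $\beta\zeta$ is constant in $s$. Hence $B''=B$, and clearly $B(0)=b$. The value $B(t_q)$ is continuous in $\zeta_1$. It tends to $\pm1$ as $\zeta_1\to\pm1$, because $|\beta(t_q)|\leq e^{-t_q}$. Choose $\zeta_1$ so that $B(t_q)=be^{-t_p}$. The equation $B''=B$ has a unique solution with given endpoint values, so $B(s)=be^{-t(s)}$ by \eqref{eq:path}. Thus $x(s)=\tanh^2\alpha(s)$, and
\[
\kappa\tanh\alpha=-B'=\frac{\beta-\zeta}{1+\beta\zeta}=\frac{\sinh\gamma}{\cosh\alpha}.
\]
So $\gamma(s)$ is the maximizer that defines $c_{\kappa(s)}(x(s))$.

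Since $z'=\sinh z\cosh z$ and $\gamma=\alpha-2z$,
\begin{align*}
\frac d{ds}\psi(B,z)
&=-\kappa z\tanh\alpha+\tfrac12\big[1-\cosh2z+\tanh\alpha\sinh2z\big]\\
&=\phi_\kappa(\alpha,\gamma)=c_\kappa(x).
\end{align*}
The integral in (a) therefore equals $\psi(be^{-t_p},z(t_q))-\psi(b,z(0))$, where $\tanh z(0)=e^{-t_q}\tanh z(t_q)$. By \eqref{eq:Epm}, it is at most $E_u(p,q)$.

\emph{Part (b).} Where $\kappa>0$, both $\alpha$ and $\gamma$ are positive, and $\alpha$ is strictly decreasing in $s$. At the maximizing $\gamma$, the derivative of $c_\kappa$ with respect to $\alpha$ is
\[
\partial_\alpha\phi_\kappa=\frac{\cosh\gamma\sinh\alpha+\kappa(\gamma-\alpha)-\kappa\sinh\alpha\cosh\alpha}{2\cosh^2\alpha}.
\]
The derivative of $\iota=\alpha\tanh\alpha$ is $(\alpha+\sinh\alpha\cosh\alpha)/\cosh^2\alpha$. With $\kappa=\sinh\gamma/\sinh\alpha$, this gives
\[
\frac\omega\kappa=\frac12\Big(\frac GF-1\Big),\qquad
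F:=\alpha+\sinh\alpha\cosh\alpha,\qquad G:=\gamma+\sinh^2\alpha\coth\gamma.
\]
As $\omega\geq0$ by Lemma~\ref{lem:concave}, we have $G/F\geq1$.

Along the path, $\cosh\gamma/\cosh\alpha=(1-\beta\zeta)/(1+\beta\zeta)$ is constant. Hence $d\gamma/d\alpha=\xi:=\tanh\alpha\coth\gamma>0$, and
\[
\frac{dF}{d\alpha}=2\cosh^2\alpha,\qquad
\frac{dG}{d\alpha}=\xi(1-\kappa^{-2})+2\xi\cosh^2\alpha,\qquad
\frac{1-\kappa^{-2}}{\cosh^2\alpha}=1-\xi^2.
\]
It follows that
\[
\frac{dG}{dF}=\frac{\xi(3-\xi^2)}2=1-\frac{(\xi-1)^2(\xi+2)}2\leq1\leq\frac GF.
\]
So $G/F$ is nonincreasing in $\alpha$, and therefore nondecreasing in $s$.\qed

\end{document}
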